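\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dens}{dens}

\title{The Cube Threshold for Packings in the Symmetric Limited-Magnitude Error Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
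\maketitle

\begin{abstract}
Guan and Wei showed that a code in $\Z^n$ correcting $an$ errors of magnitude at most $s$ has packing density at most $\frac{1}{s(1-a)}+o(1)$. We ask how far this bound can be lowered, for fixed $s$ and $0<a<1$. The cube lattice $(2s+1)\Z^n$ sets a floor, and there is a threshold $a_s$ above which this floor is optimal up to a subexponential factor. Codes lifted from the Hamming metric beat the floor exponentially only for $a\leq s/(2s+1)$. We construct codes that do so for all $a<2s/(4s+1)$, and for all $a<3/4-s^{-1/3}$. Hence, for every $s$, lifted codes are exponentially suboptimal on an interval of error fractions. A translation-invariant form of the Elias argument gives converses. We obtain $2/5\leq a_1\leq 4/9$, and $a_s=3/4-s^{-1/3+o(1)}$ as $s\to\infty$. More precisely, $3/4-a_s$ is determined up to an absolute constant factor by the rate function of binary codes. Finally, for $a>(3s+1)/(4s+2)$ we find the optimal packing density with an exponentially small relative error.
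\end{abstract}

\section{Introduction}

A multilevel flash memory stores a vector of integers, and its typical errors move some of the entries by a small amount \cite{CSBB}. In the symmetric model, at most $e$ entries change, each by at most $s$. The possible errors form the ball
$$V(n,e,s)\eqdef\{\vx\in\Z^n : |x_i|\leq s\text{ for all }i,\ \wt(\vx)\leq e\},$$
where $\wt$ is the Hamming weight. A code corrects these errors exactly when the balls around its codewords are disjoint. We write $\Delta(n,e,s)$ for the supremum of the packing densities of such codes, with no lattice structure assumed.

Much of the literature on several errors concerns tilings \cite{WS,ZLG,Xiao}. Packings were studied by Wei, Wang and Schwartz \cite{WWS}, with emphasis on fixed $e$. The standard construction for arbitrary $e$ goes back to Cassuto, Schwartz, Bohossian and Bruck \cite{CSBB}; see also \cite[Theorem 10]{WWS}. One takes a code of Hamming distance at least $2e+1$ over $\Z_{q'}$, with $q'\geq 2s+1$, and forms its preimage in $\Z^n$. We call the result a \emph{lifted code}. For asymmetric errors, \cite{CSBB} proves asymptotic optimality results for such codes. For symmetric errors, Guan and Wei recently adapted the Elias bound and obtained the following.

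\begin{theorem}[{\cite[Section IV]{GW}}]\label{thm:GW}
For fixed $s\geq1$ and $0<a<1$, we have $\Delta(n,\lfloor an\rfloor,s)\leq\frac{1}{s(1-a)}+o(1)$.
\end{theorem}

This paper examines how far Theorem~\ref{thm:GW} can be improved. Put $q\eqdef 2s+1$. The \emph{cube lattice} $q\Z^n$ corrects any number of errors, and its packing density is
$$F(n,e,s)\eqdef q^{-n}|V(n,e,s)|=\Pr[\mathrm{Bin}(n,2s/q)\leq e].$$
So the quantity to be understood is the \emph{optimal gain} $G(n,e,s)\eqdef\Delta(n,e,s)/F(n,e,s)\geq 1$. Define the \emph{cube threshold}
$$a_s\eqdef\sup\Big\{a\in(0,1):\limsup_{n\to\infty}\tfrac1n\ln G(n,\lfloor an\rfloor,s)>0\Big\}.$$
Theorem~\ref{thm:GW} can be improved all the way to $F\cdot\exp(o(n))$ when $a>a_s$, and it cannot when $a<a_s$. The threshold is the analogue for this channel of the Plotkin point.

Lifted codes have bounded gain once $a>s/(2s+1)$ (Lemma~\ref{lem:lift}). Our first result shows that the threshold is larger than this for every $s$.

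\begin{theorem}\label{thm:small}
Fix $s\geq1$. Let $\mu_1=8/9$, $\mu_2=26/25$, and $\mu_s=3/2-1/q$ for $s\geq3$.
\begin{enumerate}
\item If $0<a<\frac{2s}{4s+1}$, then $G(n,\lfloor an\rfloor,s)\geq\exp(\Omega(n))$. When $4s+1$ is prime, lattice codes achieve this.
\item If $2e+1>\mu_sn$, then $G(n,e,s)\leq\frac{2e+1}{2e+1-\mu_sn}$.
\end{enumerate}
In particular, $\frac25\leq a_1\leq\frac49$ and $\frac49\leq a_2\leq\frac{13}{25}$.
\end{theorem}

For example, when $s=1$ and $1/3<a<2/5$, there are lattice codes exponentially denser than every lifted code.

For large $s$ we have matching bounds. Let $A_m(n,d)$ be the largest size of an $m$-ary code of length $n$ and Hamming distance at least $d$. For $0<\eps<1/2$ and $s\geq5$, put
$$r(\eps)\eqdef\limsup_{n\to\infty}\tfrac1n\ln A_2\big(n,(\tfrac12-\eps)n\big),\qquad
\gamma_s\eqdef\inf\{\eps\in(0,\tfrac12): s\,\eps\,r(\eps)\geq1\}.$$

\begin{theorem}\label{thm:large}
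For every $s\geq5$,
$$\frac{\gamma_s}{512}\leq\frac34-a_s\leq\frac{7\gamma_s}{2}
\qquad\text{and}\qquad
\frac{c}{(s\ln s)^{1/3}}\leq\frac34-a_s\leq\frac1{s^{1/3}},$$
where $c>0$ is an absolute constant. Moreover, lattice codes achieve exponential gain whenever $0<a<\frac34-5s^{-1/3}$.
\end{theorem}

The logarithm comes only from the gap between the Gilbert--Varshamov and linear programming bounds for binary codes. Removing it is equivalent to proving $r(\eps)=O(\eps^2)$ (Corollary~\ref{cor:equiv}).

For the packing density itself, write $I_s(a)\eqdef a\ln\frac{aq}{2s}+(1-a)\ln((1-a)q)$.

\begin{theorem}\label{thm:density}
Fix $s\geq1$ and $0<a<1$, and let $n\to\infty$.
\begin{enumerate}
\item If $a<2s/q$, then $\Delta(n,\lfloor an\rfloor,s)\leq\exp(-\Omega(n))$. If also $a>a_s$, then
$$\Delta(n,\lfloor an\rfloor,s)=\exp(-nI_s(a)+o(n)).$$
\item If $a>\frac{3s+1}{4s+2}$, then $\Delta(n,e,s)\leq(1+\exp(-\Omega(n)))F(n,e,s)$, uniformly for $an\leq e\leq n$.
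\item If $s\geq2$ and $e=\lfloor(2sn+y\sqrt{2sn})/q\rfloor$ with $y$ fixed, then $\Delta(n,e,s)\to\Phi(y)$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

For $a>2s/q$ the density of the cube lattice tends to $1$. Thus the remark in the conclusion of \cite{GW}, that the density vanishes when $e=\Omega(\sqrt n)$, needs an upper restriction on $e$. The fractions $2/3$ and $4/5$, where the asymptotic tiling results of \cite{GW} for $s=1,2$ stop, are the values of $2s/q$.

Several of our tools have earlier sources. The inner code for Theorem~\ref{thm:small} is a balanced-digit variant of the arithmetic codes of Barrows \cite{Barrows} and Mandelbaum \cite{Mandelbaum}. The lattices in Theorem~\ref{thm:large} are linear images of Construction~A lattices \cite{CS}. The converses start from the average-distance problem of \cite{GW} and add a translation-invariance constraint, in the spirit of Delsarte's method \cite{Delsarte}. Over finite alphabets, codes for distances with infinite values were studied by Dalai \cite{Dalai} and by Dalai and Polyanskiy \cite{DP}. There, zero-error codes play the part of the cube lattice.

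\section{Preliminary}

Intervals with integer endpoints denote sets of integers. We assume $e\leq n$ and write $Q\eqdef[-s,s]^n$. For $\cC\subseteq\Z^n$, let
$$\dens(\cC)\eqdef\limsup_{L\to\infty}\frac{|\cC\cap[-L,L]^n|}{(2L+1)^n}.$$
If $\cC$ corrects $e$ errors, its packing density is $\dens(\cC)|V(n,e,s)|$. Its \emph{gain} is $q^n\dens(\cC)$. Thus $G(n,e,s)$ is the supremum of the gains of such codes, and it is nonincreasing in $e$.

Set $d_s(\vx,\vy)\eqdef\sum_i\omega(x_i-y_i)$, where
$$\omega(v)\eqdef\begin{cases}0&\text{if }v=0,\\1&\text{if }1\leq|v|\leq s,\\2&\text{if }s<|v|\leq2s,\\ \infty&\text{if }|v|>2s.\end{cases}$$
This is the distance of \cite{GW}, with $\infty$ in place of their value $2n+1$.

\begin{proposition}[{\cite[Section II]{GW}}]
A code corrects $e$ errors if and only if $d_s(\vc,\vc')\geq2e+1$ for all distinct codewords $\vc,\vc'$.
\end{proposition}

We use two reductions. First, replacing $\cC$ by $\cC\times q\Z$ preserves both the gain and the minimum distance. So in a construction we may take $n$ to be a multiple of a fixed block length. Second, the code $(\cC\cap[-L,L]^n)+(2L+q)\Z^n$ has minimum distance at least that of $\cC$, and its density approaches $\dens(\cC)$ along a sequence of values of $L$. So in an upper bound we may take $\cC$ to be \emph{periodic}, that is, invariant under $T\Z^n$ for some $T$.

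We also need some standard facts; see \cite{Hoeffding,vanLint}. Let $X$ be a sum of $n$ independent variables with values between $0$ and $1$. For $\lambda>0$,
\begin{equation}\label{eq:tail}
\Pr[\pm(X-\E X)\geq\lambda n]\leq\exp(-2\lambda^2n),\qquad \Pr[X\geq4\E X]\leq\exp(-2\E X).
\end{equation}
If every word of a finite space is too close to at most a fraction $\eta$ of the words, itself included, then Gilbert's greedy procedure finds a code of size at least $1/\eta$. For the Hamming metric over a prime field $\Z_p$, the code can be taken linear at the cost of a factor $p$. Finally, the Gilbert--Varshamov, Plotkin and first linear programming \cite{MRRW} bounds give
\begin{equation}\label{eq:r}
2\eps^2\leq r(\eps),\qquad r(\eps)\leq2\eps\ln2,\qquad r(\eps)=O(\eps^2\ln(1/\eps)).
\end{equation}
The function $r$ is nondecreasing. By \eqref{eq:r}, for $s\geq5$ and an absolute constant $c'>0$,
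\begin{equation}\label{eq:gamma}
c'(s\ln s)^{-1/3}\leq\gamma_s\leq(2s)^{-1/3}<\tfrac12.
\end{equation}

\begin{lemma}\label{lem:lift}
A lifted code has gain at most $A_q(n,2e+1)$. This is bounded for $e=\lfloor an\rfloor$ with fixed $a>s/q$.
\end{lemma}
\begin{IEEEproof}
The lift of $\cW\subseteq\Z_{q'}^n$ has gain $|\cW|(q/q')^n$. This is the expected number of words of $\cW$ that survive when each coordinate is restricted to an independent random set of $q$ symbols. The second claim is the $q$-ary Plotkin bound, since $2a>1-1/q$.
\end{IEEEproof}

\section{Constructions of Dense Packings}

We improve on lifted codes in two ways. The first introduces carries between coordinates, which enlarges the effective alphabet from $q$ to $2q-1$ symbols. The second spends a little volume to obtain differences larger than $s$, which count twice.

\subsection{A Construction for Every $s$}

Every integer $y$ has a unique finite expansion $y=\sum_{t\geq1}y_tq^{t-1}$ with digits $y_t\in[-s,s]$. Let $w(y)$ be its number of nonzero digits. For $\vv\in\Z^k$, put $\varphi(\vv)\eqdef\sum_{t=1}^kv_tq^{t-1}$.

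\begin{lemma}\label{lem:carry}
For $\vv\in[-2s,2s]^k$, we have $w(\varphi(\vv))\leq d_s(\vv,\Zero)$.
\end{lemma}
\begin{IEEEproof}
The integer $\varphi(\vv)$ is a sum of $d_s(\vv,\Zero)$ terms $bq^{t-1}$ with $|b|\leq s$. It suffices to show that adding one such term to an integer $y$ raises $w$ by at most one. If $y_t+b\in[-s,s]$, only digit $t$ changes. Otherwise $y_t\neq0$; the digit becomes $y_t+b\mp q$, and we repeat the step with the carry $\pm1$ at position $t+1$. The process stops at the latest on reaching a zero digit. Among the digits it changes, only the last can have been zero.
\end{IEEEproof}

Fix $k\geq5$ and define
$$p\eqdef2q-1=4s+1,\qquad M\eqdef\lceil q^k/p\rceil,\qquad \Lambda\eqdef\{\vv\in\Z^k:M\mid\varphi(\vv)\}.$$
The map $\psi(\vv)\eqdef(\varphi(\vv)/M)\bmod p$ is a homomorphism from $\Lambda$ onto $\Z_p$. Its kernel has index $pM$ in $\Z^k$.

\begin{lemma}\label{lem:inner}
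Every nonzero $\vv\in\Lambda\cap[-2s,2s]^k$ satisfies $\psi(\vv)\neq0$ and $d_s(\vv,\Zero)\geq k-4$.
\end{lemma}
\begin{IEEEproof}
The first nonzero entry of $\vv$ is not divisible by $q$, so $\varphi(\vv)\neq0$. Also $|\varphi(\vv)|\leq q^k-1<pM$. Hence $\varphi(\vv)=hM$ with $0<|h|<p$. This gives $\psi(\vv)\neq0$ and $|\varphi(\vv)-hq^k/p|<p$.

Let $5\leq t\leq k$. As $\gcd(p,q)=1$, the number $hq^{k-t}/p$ is at distance at least $1/p$ from $\Z$. So the distance from $\varphi(\vv)$ to $q^t\Z$ exceeds
$$\frac{q^t}{p}-p=\frac{q^{t-1}}2+\frac{q^{t-1}}{2p}-p>\frac{q^{t-1}}2,$$
where we used $q^{t-1}\geq9q^2>2p^2$. An integer whose digit $t$ is zero lies within $s(1+q+\dots+q^{t-2})=(q^{t-1}-1)/2$ of $q^t\Z$. Therefore digits $5,\dots,k$ of $\varphi(\vv)$ are nonzero, and Lemma~\ref{lem:carry} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:small}, part 1]
We have $2a<1-1/p$. Choose $\lambda>0$ with $2a<1-1/p-\lambda$, and then $k$ so large that
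$$(1-4/k)(1-1/p-\lambda)>2a\qquad\text{and}\qquad pq^{-k}\leq\lambda^2.$$
Let $n=k\ell$. By \eqref{eq:tail} and the greedy procedure, there is a code $\cW\subseteq\Z_p^\ell$ of size at least $\exp(2\lambda^2\ell)$ and Hamming distance $D\geq(1-1/p-\lambda)\ell$. Form the concatenation
$$\cC\eqdef\{(\vv_1,\dots,\vv_\ell)\in\Lambda^\ell:(\psi(\vv_1),\dots,\psi(\vv_\ell))\in\cW\}.$$

Take two distinct codewords at finite distance. Each block of their difference lies in $\Lambda\cap[-2s,2s]^k$, and some block is nonzero. By Lemma~\ref{lem:inner}, their images in $\cW$ are distinct. So at least $D$ blocks are nonzero, and the distance is at least $(k-4)D$. For large $n$ this is at least $2an+1$.

Since $pM\leq q^k+p$, the gain of $\cC$ is
$$|\cW|\Big(\frac{q^k}{pM}\Big)^\ell\geq\exp\big((2\lambda^2-pq^{-k})\ell\big)\geq\exp(\lambda^2n/k).$$
If $p$ is prime, we may take $\cW$ linear at the cost of a constant factor, and then $\cC$ is a lattice.
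\end{IEEEproof}

\subsection{A Construction for Greater $s$}

We place two clusters of $m$ consecutive symbols opposite each other on a cycle of length $2(s+m)$. For $\cW\subseteq\{0,1\}^n\times[0,m-1]^n$, let
$$\cC(\cW)\eqdef\{(s+m)\vb+\vu:(\vb,\vu)\in\cW\}+2(s+m)\Z^n.$$
For two pairs $(\vb,\vu)$ and $(\vb',\vu')$, define
$$D\eqdef2\,|\{i:b_i\neq b_i'\}|+|\{i:b_i=b'_i,\ u_i\neq u_i'\}|\ \geq\ \wt(\vb-\vb')+\wt(\vu-\vu').$$

\begin{lemma}\label{lem:cluster}
The minimum distance of $\cC(\cW)$ is at least the minimum of $D$ over distinct elements of $\cW$. Its gain is at least $|\cW|\exp(-(2m-1)n/q)$.
\end{lemma}
\begin{IEEEproof}
Distinct codewords arising from the same element of $\cW$ are at infinite distance. If $b_i\neq b_i'$, the $i$th entries of the codewords differ by at least $s+m-|u_i-u_i'|\geq s+1$. If $b_i=b_i'$ and $u_i\neq u_i'$, these entries are distinct. This proves the first claim. The gain is $|\cW|(q/(2s+2m))^n$, and $2s+2m=q+2m-1$.
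\end{IEEEproof}

\begin{proposition}\label{prop:lower}
For $s\geq5$, we have $a_s\geq\frac34-s^{-1/3}$ and $a_s\geq\frac34-\frac72\gamma_s$.
\end{proposition}
\begin{IEEEproof}
Note that $(2m-1)/q<m/s$ for every $m\geq1$.

For the first bound, take $m=\lfloor s^{1/3}\rfloor$ and $\lambda=\sqrt{2m/s}$. Between a fixed pair and a uniformly random pair, $D$ is a sum of $n$ independent terms in $\{0,1,2\}$, each of mean $\frac32-\frac1{2m}$. By \eqref{eq:tail} applied to $D/2$, the greedy procedure gives a set $\cW$ of size at least $\exp(\lambda^2n/2)=\exp(mn/s)$ in which $D\geq(\frac32-\frac1{2m}-\lambda)n$. The gain of $\cC(\cW)$ is exponential. Put $z=\sqrt{2m/s^{1/3}}$, so that $1\leq z\leq\sqrt2$. By convexity of $z^{-2}+z$,
$$\frac1{2m}+\lambda=(z^{-2}+z)s^{-1/3}\leq2s^{-1/3},$$
which gives the first bound.

For the second, let $\gamma_s<\eps<1/2$ and $m=\lfloor1/\eps\rfloor$, so that $\eps\leq1/m\leq3\eps/2$. By the definition of $\gamma_s$ and by \eqref{eq:r}, we can choose $\rho$ with
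$$\frac{2m-1}q<\rho<\frac ms\leq\frac1{s\eps}\leq r(\eps)<2\eps.$$
For infinitely many $n$ there is a binary code of size $\lceil\exp(\rho n)\rceil$ and distance at least $(\frac12-\eps)n$. By the second bound in \eqref{eq:tail}, the greedy procedure gives an $m$-ary code of the same size in which any two words agree in at most $4n/m\leq6\eps n$ positions. Match the words of these two codes by any bijection to form $\cW$. Then $D\geq(\frac32-7\eps)n$, and the gain is exponential along these lengths. Hence $a_s\geq\frac34-\frac72\eps$. Now let $\eps$ decrease to $\gamma_s$.
\end{IEEEproof}

The clusters are not subgroups, so these codes are in general not lattices. The order $s^{-1/3}$ is nevertheless attainable by lattices.

\begin{proposition}\label{prop:lattice}
Fix $s$ and $0<a<\frac34-5s^{-1/3}$. There are lattice codes in $\Z^n$ that correct $\lfloor an\rfloor$ errors and have gain $\exp(\Omega(n))$.
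\end{proposition}
The proof is in the Appendix.

\section{Necessary Conditions for Unbounded Gain}

The converse proofs have three ingredients.
\begin{enumerate}
\item \textbf{Pair counting:} We sample two codewords in a common translate of $Q$, using all translates at once. The joint distribution of their symbols is then a Toeplitz matrix.
\item \textbf{Average distance:} For small $s$, we bound the average distance directly over positive semidefinite Toeplitz matrices.
\item \textbf{Entropy:} For large $s$, an average distance near $3n/2$ makes the symbols near $0$ rare. Some translate of $Q$ must then contain exponentially many codewords, and their signs form a good binary code.
\end{enumerate}

\subsection{Codewords in a Moving Cube}\label{sec:cube}

Let $\cC$ be a nonempty code of gain $g$ that corrects $e$ errors and is invariant under $T\Z^n$. Put $N(\vx)\eqdef|\cC\cap(\vx+Q)|$ and $N_{\max}\eqdef\max_\vx N(\vx)$. Sums over $\vx$ range over $[0,T-1]^n$, so that $\sum_\vx N(\vx)=gT^n$.

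A \emph{triple} $(\vx,\vc,\vc')$ consists of $\vx\in[0,T-1]^n$ and two codewords $\vc,\vc'\in\vx+Q$, possibly equal. Choose a triple uniformly, and set $\vu=\vc-\vx$ and $\vu'=\vc'-\vx$. Independently choose $i\in[1,n]$ uniformly, and set $(U,U')=(u_i,u_i')$. Entropies are in nats.

\begin{lemma}\label{lem:pairs}
The following hold.
\begin{enumerate}
\item Given $\vv=\vc'-\vc$, the vector $\vu$ is uniform on the box $Q\cap(Q-\vv)$.
\item There are numbers $t_0,\dots,t_{2s}$ with $\Pr[U=y,\,U'=y']=t_{|y-y'|}$ for $y,y'\in[-s,s]$. This $q\times q$ matrix is positive semidefinite.
\item $\E\,\omega(U-U')\geq(1-1/g)(2e+1)/n$.
\item $\ln q-H(U)\leq\frac1n\ln N_{\max}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\Gamma(\vv)$ count the codewords $\vc$, modulo $T\Z^n$, for which $\vc+\vv\in\cC$. For any $\vu,\vu'\in Q$, exactly $\Gamma(\vu'-\vu)$ triples have these offsets. This gives part 1.

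It follows that the number of triples with $u_i=y$ and $u_i'=y'$ is
$$\sum_{\substack{\vv\in[-2s,2s]^n\\ v_i=y'-y}}\Gamma(\vv)\prod_{j\neq i}(q-|v_j|),$$
which depends only on $y'-y$. Given $\vx$ and $i$, the variables $U$ and $U'$ are independent and identically distributed. So their joint distribution is a mixture of symmetric positive semidefinite matrices. This gives part 2.

By the Cauchy--Schwarz inequality, $\Pr[\vc=\vc']=\sum_\vx N(\vx)/\sum_\vx N(\vx)^2\leq1/g$. Since $\E\,d_s(\vc,\vc')=n\,\E\,\omega(U-U')$, part 3 follows.

At most $\Gamma(\Zero)N_{\max}$ triples have a given value of $\vu$. The total number of triples is at least $\sum_\vx N(\vx)=\Gamma(\Zero)q^n$. Hence $H(\vu)\geq n\ln q-\ln N_{\max}$. Concavity and subadditivity of entropy give $nH(U)\geq\sum_iH(u_i)\geq H(\vu)$, which proves part 4.
\end{IEEEproof}

Positive semidefiniteness gives $0\leq t_j\leq t_0$ for all $j$, and hence $t_0\geq q^{-2}$. Put $\beta\eqdef\Pr[|U-U'|>s]$, so that
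\begin{equation}\label{eq:mean}
\E\,\omega(U-U')=1-qt_0+\beta.
\end{equation}
Consider the event that exactly one of $U,U'$ is positive. It has probability at most $1/2$, because $U,U'$ are conditionally independent and identically distributed. It contains every pair of symbols with difference greater than $s$. For $1\leq j\leq s$, it contains exactly $2j$ ordered pairs with absolute difference $j$. Therefore
\begin{equation}\label{eq:cut}
\beta+2\sum_{j=1}^sj\,t_j\leq\frac12.
\end{equation}

\subsection{Cases for Small $s$}

\begin{lemma}\label{lem:mu}
For every $s\geq1$, we have $\E\,\omega(U-U')\leq\mu_s$.
\end{lemma}
\begin{IEEEproof}
Equations \eqref{eq:mean} and \eqref{eq:cut} give the bound $3/2-1/q$, which settles $s\geq3$. For $s=1$, the right side of \eqref{eq:mean} is $1-3t_0+2t_2\leq1-t_0\leq8/9$.

For $s=2$, put $\eta_j=t_0-t_j$ and $X=4\eta_3+2\eta_4$. The right side of \eqref{eq:mean} is
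$$1-5t_0+4t_3+2t_4=1+t_0-X.$$
Our matrix is the Gram matrix of five vectors, and those with indices $y,y'$ are at distance $\sqrt{2\eta_{|y-y'|}}$. The triangle and Cauchy--Schwarz inequalities give
$$\eta_2\leq4\eta_1,\qquad\eta_1\leq(\sqrt{\eta_3}+\sqrt{\eta_4})^2\leq\big(\tfrac14+\tfrac12\big)X.$$
Summing the entries of the matrix, we get $1=25t_0-8\eta_1-6\eta_2-X\geq25(t_0-X)$. Thus $1+t_0-X\leq26/25$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:small}, part 2]
For a periodic code, Lemmas~\ref{lem:pairs} and~\ref{lem:mu} give $(1-1/g)(2e+1)\leq\mu_sn$. Solving for $g$ proves the bound. The two parts together give $\frac{2s}{4s+1}\leq a_s\leq\frac{\mu_s}2$.
\end{IEEEproof}

The Toeplitz constraint matters here. For $s=1$, independent uniform symbols from $\{-1,1\}$ have average distance $1$. So the Plotkin argument inside a single cube gives only $a_1\leq1/2$.

\subsection{Cases for Greater $s$}

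\begin{lemma}\label{lem:entropy}
If $\E\,\omega(U-U')\geq\frac32-\eps$ with $0<\eps\leq\frac18$, then $\ln q-H(U)\geq\frac1{256\,s\,\eps}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:mean}, we have $(\frac12-\beta)+qt_0\leq\eps$. Both terms are nonnegative, so $\eps\geq qt_0\geq1/q$. Let $\pi(y)=\Pr[U=y]$. Since $1-\beta=qt_0+2\sum_{j=1}^s(q-j)t_j$, inequality \eqref{eq:cut} gives
$$q\pi(0)=qt_0+2q\sum_{j=1}^st_j=1-\beta+2\sum_{j=1}^sj\,t_j\leq\frac12+2\Big(\frac12-\beta\Big).$$
For $-s\leq y<s$, the Toeplitz form gives $|\pi(y+1)-\pi(y)|=|t_{s+1+y}-t_{s-y}|\leq t_0$. Hence
$$q\pi(y)\leq\frac12+2\Big(\frac12-\beta\Big)+|y|\,qt_0\leq\frac12+\eps\max\{2,|y|\}.$$
So $q\pi(y)\leq3/4$ for every integer $y$ with $|y|\leq\frac1{4\eps}$. These integers lie in $[-s,s]$, because $\frac1{4\eps}\leq\frac q4\leq s$. There are at least $\frac1{2\eps}-1\geq\frac3{8\eps}$ of them.

The function $f(z)=z\ln z-z+1$ is nonnegative, and $f(z)\geq(1-z)^2/2$ for $0\leq z\leq1$. Therefore
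$$\ln q-H(U)=\frac1q\sum_{y=-s}^sf(q\pi(y))\geq\frac1q\cdot\frac3{8\eps}\cdot\frac1{32}\geq\frac1{256\,s\,\eps},$$
where the last step uses $q\leq3s$.
\end{IEEEproof}

\begin{proposition}\label{prop:upper}
If $s\geq5$ and $\frac34-\frac{\gamma_s}{512}<a<1$, then $G(n,\lfloor an\rfloor,s)$ is bounded as $n\to\infty$.
\end{proposition}
\begin{IEEEproof}
Choose $0<\eps<\gamma_s/256$ with $2a>\frac32-\eps$, and suppose that the gain is unbounded. By Lemma~\ref{lem:pairs}, part 3, there are periodic codes of arbitrarily large length with $\E\,\omega(U-U')\geq\frac32-\eps$ and minimum distance at least $(\frac32-\eps)n$. By Lemma~\ref{lem:entropy} and Lemma~\ref{lem:pairs}, part 4, some cube $\vx+Q$ contains at least $\exp(n/(256s\eps))$ codewords.

Map each such codeword $\vc$ to the binary word that records which coordinates satisfy $c_i>x_i$. Any two of these codewords differ by more than $s$ in at least $(\frac12-\eps)n$ coordinates, and their images differ in all those coordinates. Hence $r(\eps)\geq1/(256s\eps)$. Then $\eps'=256\eps$ satisfies $s\eps'r(\eps')\geq1$, contradicting $\eps'<\gamma_s$.
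\end{IEEEproof}

Propositions~\ref{prop:lower}, \ref{prop:lattice} and~\ref{prop:upper}, together with \eqref{eq:gamma}, prove Theorem~\ref{thm:large}.

\begin{corollary}\label{cor:equiv}
We have $\frac34-a_s=\Theta(s^{-1/3})$ as $s\to\infty$ if and only if $r(\eps)=O(\eps^2)$ as $\eps\to0$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:large}, the first statement says that $\gamma_s\geq\kappa s^{-1/3}$ for some $\kappa>0$ and all large $s$. This follows from $r(\eps)=O(\eps^2)$ by the definition of $\gamma_s$. Conversely, given $\kappa$ and a small $\eps$, take $s=\lfloor\kappa^3/(2\eps^3)\rfloor$. Then $\eps<\gamma_s$, so $r(\eps)<1/(s\eps)=O(\eps^2)$.
\end{IEEEproof}

To our knowledge the order of $r(\eps)$ is still unknown. See \cite{HMZ} for the gap, and \cite{Barg} for recent improvements of the linear programming bounds.

\section{Extension to the Optimal Packing Density}

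\begin{IEEEproof}[Proof of Theorem~\ref{thm:density}]
We may assume that all codes are periodic.

\emph{Part 1.} For $a<2s/q$, Stirling's formula gives $F(n,\lfloor an\rfloor,s)=\exp(-nI_s(a)+o(n))$, and $I_s$ is strictly decreasing in this range. The claim for $a>a_s$ then follows from the definition of $a_s$.

For the exponential decay, we run the Elias argument of \cite{GW} with a radius exceeding $e$ by a linear amount. Choose $\tau$ with $a<\tau<2s/q$ and $2\tau-\tau^2/2<2a$. Suppose that a translate of $V(n,\lfloor\tau n\rfloor,s)$, which we move to the origin, contains $K\geq1$ codewords. Let $\tau_i$ be the fraction of them that are nonzero in coordinate $i$. For $y,y'\in[-s,s]$,
$$\omega(y-y')\leq\mathbf 1[y\neq0]+\mathbf 1[y'\neq0]-\mathbf 1[yy'>0].$$
Averaging over all $K^2$ ordered pairs, and using concavity and $\sum_i\tau_i\leq\tau n$, we get
$$(1-1/K)(2\lfloor an\rfloor+1)\leq\sum_i(2\tau_i-\tau_i^2/2)\leq(2\tau-\tau^2/2)n.$$
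Thus $K=O(1)$. Averaging over translates gives $\dens(\cC)|V(n,\lfloor\tau n\rfloor,s)|=O(1)$. So the packing density is at most $\exp(-n(I_s(a)-I_s(\tau))+o(n))$.

\emph{Part 2.} We use the notation of Section~\ref{sec:cube}. Two independent identically distributed symbols in $[-s,s]$ are equal with probability at least $1/q$, and differ by more than $s$ with probability at most $1/2$. Also $(2e+1)/n>\frac32-\frac1{2q}$. Averaging distances in a cube with $N_{\max}$ codewords gives
$$\Big(1-\frac1{N_{\max}}\Big)\Big(\frac32-\frac1{2q}\Big)\leq\frac32-\frac1q,$$
and so $N_{\max}\leq3q$. In particular, there are at most $3q\,gT^n$ triples.

The hypothesis on $a$ says that
$$\theta\eqdef\frac12\Big(\frac1q-\frac{2-2a}{s+1}\Big)>0.$$
Put $\xi=\exp(-2\theta^2n)$, and call $\vu\in Q$ \emph{typical} if it has more than $(1/q-\theta)n$ zero entries. There are $gT^n$ pairs $(\vx,\vc)$ with $\vx\in[0,T-1]^n$ and $\vc\in\cC\cap(\vx+Q)$. Over these pairs, $\vc-\vx$ is uniform on $Q$. By \eqref{eq:tail}, it fails to be typical for at most $\xi gT^n$ pairs.

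Now condition a random triple on a value $\vv=\vc'-\vc\neq\Zero$. By Lemma~\ref{lem:pairs}, part 1, the entries of $\vu$ are independent. If $|v_i|>s$, then $u_i\neq0$. Otherwise $u_i=0$ with probability $1/(q-|v_i|)\leq1/(s+1)$. Since $d_s(\vv,\Zero)\geq2an$, at most $(2-2a)n$ coordinates are of the second kind. So the expected number of zeros is at most $(1/q-2\theta)n$, and by \eqref{eq:tail} the vector $\vu$ is typical with probability at most $\xi$.

Every pair $(\vx,\vc)$ with $N(\vx)\geq2$ extends to a triple with $\vc'\neq\vc$. Hence at most $3q\,\xi gT^n$ such pairs have a typical offset. At most $T^n$ pairs have $N(\vx)=1$. Adding the three counts gives $g\leq1+(3q+1)\xi g$, which proves part 2.

\emph{Part 3.} For $s\geq2$ we have $\frac{3s+1}{4s+2}<\frac{2s}q$, so part 2 applies to these values of $e$. The central limit theorem gives $F(n,e,s)\to\Phi(y)$.
\end{IEEEproof}

\section{Conclusion}

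For a linear number of errors, the density bound of \cite{GW} can be lowered to the density of the cube lattice, up to a subexponential factor, above the threshold $a_s$ and not below it. For every $s$, this threshold lies strictly beyond the reach of lifted codes. As $s$ grows it approaches $3/4$, and the difference is $s^{-1/3+o(1)}$.

We have not determined $a_s$ exactly for any single $s$. The first open case is to locate $a_1$ between $2/5$ and $4/9$. We also do not know whether the Gaussian limit in Theorem~\ref{thm:density} holds for $s=1$; there Theorem~\ref{thm:small} gives the density only within a factor $3+o(1)$. Our results do not address the range $e=o(n)$.

\begin{thebibliography}{99}

\bibitem{CSBB} Y. Cassuto, M. Schwartz, V. Bohossian, and J. Bruck, ``Codes for asymmetric limited-magnitude errors with application to multilevel flash memories,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, pp.~1582--1595, 2010.

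\bibitem{WS} H. Wei and M. Schwartz, ``On tilings of asymmetric limited-magnitude balls,'' \emph{European J. Combin.}, vol.~100, 2022; arXiv:2006.00198.

\bibitem{ZLG} T. Zhang, Y. Lian, and G. Ge, ``On lattice tilings of $\Z^n$ by limited magnitude error balls $\mathcal B(n,2,1,1)$,'' arXiv:2301.05834, 2023.

\bibitem{Xiao} A. Xiao, ``On lattice tilings by symmetric limited magnitude error balls: Q-polynomials and ideal characterization,'' arXiv:2611.02394, 2026.

\bibitem{WWS} H. Wei, X. Wang, and M. Schwartz, ``On lattice packings and coverings of asymmetric limited-magnitude balls,'' arXiv:2005.14519, 2020.

\bibitem{GW} Z. Guan and H. Wei, ``Elias-type bounds for codes in the symmetric limited-magnitude error channel,'' arXiv preprint, January 2026.

\bibitem{Barrows} J. T. Barrows, Jr., ``A new method for constructing multiple error correcting linear residue codes,'' Rep. R-277, Coordinated Science Laboratory, University of Illinois, 1966.

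\bibitem{Mandelbaum} D. Mandelbaum, ``Arithmetic codes with large distance,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~2, pp.~237--242, 1967.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed. Springer, 1999.

\bibitem{Delsarte} P. Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{Dalai} M. Dalai, ``Elias bound for general distances and stable sets in edge-weighted graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.

\bibitem{DP} M. Dalai and Y. Polyanskiy, ``Bounds on the reliability function of typewriter channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, 2018.

\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{vanLint} J. H. van Lint, \emph{Introduction to Coding Theory}, 3rd ed. Springer, 1999.

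\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, pp.~157--166, 1977.

\bibitem{HMZ} J.-T. Hsieh, S. Mohanty, and R. Y. Zhang, ``Explicit almost-optimal $\varepsilon$-balanced codes via free expander walks,'' arXiv:2601.12606, 2026.

\bibitem{Barg} A. Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.

\end{thebibliography}

\appendices
\section{Omitted Proof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:lattice}]
The hypothesis forces $s>64$. Let $k\geq2$ be the largest integer with $8^k<s$, and put $\eps=2^{-k}$. Then $\eps\leq2s^{-1/3}$, so $\frac32-5\eps>2a$. Let $n=k\ell$, and split the coordinates into $\ell$ blocks of length $k$.

Call a binary word \emph{bad} if its weight is at most $(\frac12-\eps)n$, or if it has at least $4\eps\ell$ zero blocks. A random block is zero with probability $\eps$, and $\ell\geq\eps n$. By \eqref{eq:tail}, the fraction of bad words is at most $2\exp(-2\eps^2n)$. Let $\cW$ be a maximal binary linear code with no nonzero bad word. By maximality, every coset of $\cW$ contains a bad word. Hence $|\cW|\geq\frac12\exp(2\eps^2n)$.

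Define a linear map $A$ on each block $\vz\in\Z^k$ by
$$(A\vz)_i=(s+2^k)z_i+\sigma(\vz),\qquad\sigma(\vz)=\sum_{j=1}^k2^{j-1}z_j.$$
Its determinant is $(s+2^k)^{k-1}(s+2^{k+1}-1)\leq(s+2^{k+1})^k$. Let $\cC$ be the image of the lattice $\cW+2\Z^n$ under $A$, applied to every block. Its gain is at least
$$|\cW|\Big(\frac{q}{2s+2^{k+2}}\Big)^n\geq\frac12\exp\Big(2\big(4^{-k}-2^k/s\big)n\Big),$$
which is exponential because $8^k<s$.

It remains to bound the distance from $\Zero$ of the image of a nonzero $\vy\in\cW+2\Z^n$. For each block $\vz$ of $\vy$, we have $|\sigma(\vz)|\leq(2^k-1)\|\vz\|_\infty$, and so $\|A\vz\|_\infty\geq(s+1)\|\vz\|_\infty$. If $\|\vy\|_\infty\geq2$, the distance is therefore infinite.

Otherwise $\vy\in\{0,\pm1\}^n$, and its reduction modulo $2$ is a nonzero word of $\cW$ with the same support. In a nonzero block $\vz$ we have $\sigma(\vz)\neq0$, since the last nonzero term of the sum outweighs the others. So $(A\vz)_i\neq0$ when $z_i=0$, and $|(A\vz)_i|\geq s+1$ when $z_i\neq0$. This block contributes at least $k+\wt(\vz)$ to the distance. As the reduction of $\vy$ is not bad, the total is at least
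$$(1-4\eps)n+(\tfrac12-\eps)n=(\tfrac32-5\eps)n,$$
which is at least $2an+1$ for large $n$.
\end{IEEEproof}

\end{document}
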